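# Square-root Regret for Bandit Control of Unknown Linear Systems with Gaussian Noise and Convex Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an algorithm for controlling an unknown linear system with Gaussian noise when an oblivious adversary chooses convex costs and the learner sees only the cost it incurs. Its regret over $T$ steps is $\tilde O(\sqrt T)$, which is optimal in $T$ up to logarithms and improves the $\tilde O(T^{3/4})$ bound of Gradu et al. (2020). With adversarial costs and bandit feedback, this rate previously required strong convexity and smoothness, even for a known system. We follow the design of the MDP-Exp2 algorithm of Wei et al. (2021), which feeds noisy but nearly unbiased estimates from short epochs to slowly changing exponential weights. The main new ingredient is a random walk over controllers, driven by the system's own noise, that pays nothing for switching. The algorithm is not computationally efficient in the dimension.

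## 1 Introduction

In online linear control, a learner steers a system $x_{t+1}=Ax_t+Bu_t+w_t$ and pays a convex cost $c_t(x_t,u_t)$ at each step. The problem has three sources of difficulty: the dynamics may be unknown, the costs may change adversarially, and the feedback may be only the number $c_t(x_t,u_t)$. For unknown systems with stochastic noise, $\tilde O(\sqrt T)$ regret is attainable if the whole cost function is revealed (Cassel et al., 2022), or if it never changes (Plevrakis and Hazan, 2020). When all three difficulties are present, the best published rate we know of is $\tilde O(T^{3/4})$. Even for a known system it is $\tilde O(T^{2/3})$.

There is a reason to suspect that $T^{2/3}$ cannot be beaten. Take $x_{t+1}=u_t+w_t$ and $c_t(x,u)=\ell_t(u)+|u-x|$. The second term equals $|u_t-u_{t-1}-w_{t-1}|$, so it behaves like a switching cost, and bandits with switching costs have regret $\tilde\Omega(T^{2/3})$ (Dekel et al., 2014a).

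We show that Gaussian noise removes this obstacle. A change of action that is independent of $w_{t-1}$ does raise the expected cost. A suitably correlated change, however, leaves $u_t-u_{t-1}-w_{t-1}$ exactly standard Gaussian. Our algorithm, Walk-Exp, builds on this observation and achieves $\tilde O(\sqrt T)$ regret with all three difficulties present (Theorem 5 and Table 1).

*Table 1: Our result and prior work. Costs are adversarial unless marked fixed. The $T^{3/4}$ and $T^{2/3}$ bounds also allow adversarial noise and come from polynomial-time algorithms; ours has neither property.*

| Algorithm | Regret | Costs | Feedback | Dynamics |
|---|---|---|---|---|
| **Walk-Exp** | $\tilde O(\sqrt T)$ | convex | bandit | unknown |
| Gradu et al. (2020) | $\tilde O(T^{3/4})$ | convex | bandit | unknown |
| Cassel and Koren (2020) | $\tilde O(T^{3/4})$; $\tilde O(T^{2/3})$ if smooth | convex | bandit | known |
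| Cassel and Koren (2020); Sun and Lu (2024) | $\tilde O(\sqrt T)$ | strongly convex, smooth | bandit | known |
| Plevrakis and Hazan (2020) | $\tilde O(\sqrt T)$ | fixed, convex | bandit | unknown |
| Cassel et al. (2022) | $\tilde O(\sqrt T)$ | convex | full | unknown |

The plan comes from Wei et al. (2021), who closed a gap with the same exponents for average-reward MDPs. Their MDP-Exp2 never evaluates a policy accurately. It waits for the chain to mix, takes a cheap and nearly unbiased estimate, and lets exponential weights average out the variance. Policy changes are charged by their size, so frequent small updates are affordable.

In our problem the object that changes slowly is a *distribution* over controllers, and successive draws from it can be far apart. We therefore construct a rapidly mixing chain whose stationary cost is at most the average cost of that distribution (Section 3). We then design a convex bandit method whose sampling distribution moves by $\tilde O(\sqrt T)$ in cumulative total variation (Section 4). Unknown dynamics are handled by a lazily recomputed fixed-point constraint with slack, modeled on the FOPO algorithm of the same paper.

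**Related work.** Bandit linear control was introduced by Cassel and Koren (2020) and Gradu et al. (2020). Later $\sqrt T$ bounds assume strong convexity (Sun et al., 2023; Suggala et al., 2024; Sun and Lu, 2024). For general convex costs and a known system, mini-batching a convex bandit algorithm leads to $T^{2/3}$ (Arora et al., 2012). These works pass through bandit optimization with memory, which in general has a $\tilde\Omega(T^{2/3})$ lower bound (Suggala et al., 2024). Recent full-information reductions also charge for each switch (Xu, 2026; Nakamura et al., 2026).

Without dynamics, $\sqrt T$ regret for convex bandits is known (Bubeck et al., 2017; Lattimore, 2020; Fokkema et al., 2024; Bakhtiari et al., 2026). We also need stability and tolerance of biased observations, so we give a self-contained method. It draws on the optimistic surrogates of Bubeck et al. (2017), the splitting of a distribution into a few classes in Lattimore (2020), the outlier removal of Dunagan and Vempala (2004), and the use of the divergence theorem in Flaxman et al. (2005).

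Our controllers are parametrized as in system level synthesis (Anderson et al., 2019). Our walk uses the rule of Metropolis et al. (1953) along a path of parameters, as in simulated tempering (Marinari and Parisi, 1992). Slowly changing policies in mixing MDPs go back to Even-Dar et al. (2009) and Neu et al. (2014). The randomized update schedule is from Dekel et al. (2014b) and Cassel and Koren (2020), and the warm-up follows Cohen et al. (2019).

## 2 Preliminaries

Let $x_t\in\mathbb R^{d_x}$, $u_t\in\mathbb R^{d_u}$, $z_t=(x_t,u_t)$ and $d=d_x+d_u$. The system starts at $x_1=0$ and evolves as
$$x_{t+1}=\Theta z_t+w_t,\qquad \Theta=[A\ \ B]\ \text{ unknown}.$$
At step $t$ the learner sees $x_t$, chooses $u_t$, and observes $c_t(z_t)$. We write $\|\cdot\|$ for the Euclidean and operator norms.

**Assumption 1 (Gaussian noise).** The $w_t$ are i.i.d. $\mathcal N(0,I)$.

Any known nonsingular covariance reduces to this case by a change of coordinates.

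**Assumption 2 (Convex costs).** The functions $c_1,\dots,c_T$ are fixed in advance, convex, and satisfy $|c_t(z)|\le1+\|z\|^2$.

After scaling, this covers quadratic costs and Lipschitz costs that are bounded at the origin.

Fix known $\kappa\ge1$ and $\gamma\in(0,1)$. Let $\Pi$ consist of the policies $u=Kx+b$ with
$$\|K\|,\|b\|\le\kappa,\qquad \|(A+BK)^i\|\le\kappa(1-\gamma)^i\ \text{ for all } i\ge0 .$$

**Assumption 3 (Stabilizing gain).** We have $\|\Theta\|\le\kappa$, and the learner knows a policy $u=K_0x$ in $\Pi$.

With $z^\pi_t$ denoting the trajectory of $\pi$, the regret is
$$\mathrm{Reg}_T=\sup_{\pi\in\Pi}\ \mathbb E\sum_{t=1}^T\big(c_t(z_t)-c_t(z_t^\pi)\big).$$

The symbols $\lesssim$ and $\tilde O$ hide factors polynomial in $d,\kappa,1/\gamma$ and $\log T$. We assume that $T$ exceeds a sufficiently large polynomial in $d,\kappa,1/\gamma$, so that each hidden factor below is smaller than $T^{1/8}$. For smaller $T$, playing $K_0$ has regret $\lesssim T\lesssim\sqrt T$.

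## 3 Switching Controllers at No Cost

### 3.1 Responses

Set $H=\lceil4\gamma^{-1}\log T\rceil$ and $R=10\kappa^4\sqrt d/\gamma$. Superscripts $x$ and $u$ select the state rows and the control rows of a matrix.

A *response* is a matrix $y=[\Psi_0\ \Psi_1\cdots\Psi_H]$ with $\Psi_0\in\mathbb R^d$, $\Psi_i\in\mathbb R^{d\times d_x}$ and $\Psi_1^x=I$. Responses form an affine space, which we identify with $\mathbb R^D$ through the free entries. Note that $D\lesssim1$. A *buffer* is a list $\omega=(\omega_1,\dots,\omega_H)$ of vectors in $\mathbb R^{d_x}$, and $\bar\omega$ denotes the column vector $(1,\omega)$. Let $\varphi$ be the standard Gaussian density on buffers, and define
$$f_t(y)=\mathbb E_{\omega\sim\varphi}\,c_t(y\bar\omega),\qquad Sy=[\Psi^x_0\ \ \Psi^x_2\cdots\Psi^x_H\ \ 0].$$
The function $f_t$ is convex and does not involve $\Theta$.

Suppose $x_t=y^x\bar\omega$. A *control step with $y$* plays $u_t=y^u\bar\omega$, so that $z_t=y\bar\omega$. It then computes
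$$\hat w_t=x_{t+1}-(Sy)\bar\omega=w_t+(\Theta y-Sy)\bar\omega \tag{1}$$
and replaces $\omega$ by $(\hat w_t,\omega_1,\dots,\omega_{H-1})$. The new buffer again satisfies $x_{t+1}=y^x\bar\omega$. No knowledge of $\Theta$ is needed, and if $y$ solves the fixed-point equation $Sy=\Theta y$, then $\hat w_t=w_t$.

Let $y(\bar z,K,F)$ be the response with $\Psi_0=\bar z$ and $\Psi_i=\binom{I}{K}F^{i-1}$. The *candidate set* $\mathcal Y$ contains those $y(\bar z,K,F)$ with Frobenius norm at most $R$ for which all entries of $\bar z,K,F$ lie in $T^{-3}\mathbb Z\cap[-R,R]$. Thus $\log|\mathcal Y|=O(d^2\log T)$.

**Lemma 1.** *For each $\pi\in\Pi$ there is $y^*\in\mathcal Y$ with $\|\Theta y^*-Sy^*\|_F\le1/T$ and $\sum_t|f_t(y^*)-\mathbb Ec_t(z^\pi_t)|\lesssim1$.*

### 3.2 A noise-driven walk

Let $p$ be a distribution over *labels* $a$, each of which carries a response $y_a$ with $\|y_a\|_F\le3R$. We want to try fresh draws from $p$ while paying only $\mathbb E_{a\sim p}f_t(y_a)$ per step. Set
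$$r=20R\sqrt{\log T},\qquad \bar r=1+\sqrt H(r+1),\qquad \bar c=1+9R^2\bar r^2,$$
$$n=\lceil6R\bar r\rceil,\qquad m=4n(n+1)\lceil10\log_2T\rceil .$$
The walk has state $s=(a^0,a^1,i,\omega)$ with $i\in\{0,\dots,n\}$, and it uses the response
$$y_s=(1-i/n)\,y_{a^0}+(i/n)\,y_{a^1}.$$
To change $i$, it revises the latest noise entry so that the new response explains the same physical state. It accepts the revision according to how likely the revised noise is.

> **Algorithm 1: One leg of the walk with distribution $p$**
>
> 1. **Control.** Perform $H$ control steps with $y_s$.
> 2. **Move.** Let $\Delta=(y_{a^1}-y_{a^0})^x/n$. For $\iota=\pm1$, let $\omega^\iota$ be $\omega$ with $\omega_1$ replaced by $\omega_1-\iota\Delta\bar\omega$. Let $\theta=\int\min\{\varphi(\omega),\varphi(\omega^{+1})\}\,d\omega$. Propose each $\iota$ with probability $1/(4\theta)$, and otherwise propose nothing. If $\iota$ is proposed and $0\le i+\iota\le n$, set $(i,\omega)\leftarrow(i+\iota,\omega^\iota)$ with probability $\min\{1,\varphi(\omega^\iota)/\varphi(\omega)\}$.
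> 3. **Redraw.** If $i=0$, draw a new $a^1\sim p$. If $i=n$, draw a new $a^0\sim p$.

The block of $\Delta$ that multiplies $\omega_1$ is zero, so moves preserve $y_s^x\bar\omega$. Redraws do not change $y_s$. We check in Appendix B that $\theta\ge1/2$, so the proposal probabilities are valid.

Since $\|\Delta\|_F\le1/\bar r$, a move shifts $\omega_1$ by at most $1$ whenever $\|\bar\omega\|\le\bar r$. Each entry is shifted at most once. Hence, as long as the initial entries and all the $\hat w_t$ have norm at most $r$,
$$\|\bar\omega\|\le\bar r,\qquad\|z_t\|\le3R\bar r,\qquad|c_t(z_t)|\le\bar c. \tag{2}$$

An *epoch* consists of $m+1$ legs, that is, $L=(m+1)H$ steps. The *ideal walk* is the one in which the $\hat w_t$ are i.i.d. $\mathcal N(0,I)$. Let $\mathcal M_p=p\otimes p\otimes\mathrm{Unif}\{0,\dots,n\}\otimes\varphi$.

**Lemma 2.** *Run the ideal walk for two epochs with a fixed $p$, from any state.*

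*(a) In each epoch, both labels are redrawn with probability at least $1-2T^{-10}$.*

*(b) At each step of the second epoch, the law of $s$ is within $3T^{-10}$ of $\mathcal M_p$ in total variation.*

*(c) For every $t$, $\ \mathbb E_{s\sim\mathcal M_p}\,c_t(y_s\bar\omega)\le\mathbb E_{a\sim p}f_t(y_a)$.*

Part (c) contains no switching term, although the controller is replaced every $\tilde O(1)$ steps.

## 4 The Walk-Exp Algorithm

### 4.1 A slowly varying sampling distribution

We run exponential weights $q$ on $\mathcal Y$ and occasionally take a snapshot $\rho$ of them. The snapshot determines the labels. Set
$$\delta=T^{-2},\quad\Gamma=16D\log(1+R^2/\delta^2),\quad\Lambda=12D\Gamma,\quad\bar J=\lceil\log_2(T|\mathcal Y|)\rceil+1 .$$

**Lemma 3.** *Let $\rho$ be a distribution on $\mathcal Y$ whose nonzero masses are at least $1/(T|\mathcal Y|)$. Its support can be split into pieces $Y_1,\dots,Y_J$ with $J\le\bar J$ such that*
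$$\|\Sigma_j^{-1/2}(y-\mu_j)\|^2\le\Gamma/8\qquad\text{for all }y\in Y_j .$$
*Here $\mu_j$ is the mean of $\rho(\cdot\mid Y_j)$, and $\Sigma_j$ is its covariance plus $\delta^2I$.*

Let $\nu$ be the equal mixture of the uniform laws on the unit ball and the unit sphere of $\mathbb R^D$. A label is a pair $a=(j,\zeta)$ with $\|\zeta\|\le1$, and its response is
$$y_{j,\zeta}=\mu_j+(2\Gamma)^{-1/2}\Sigma_j^{1/2}\zeta .$$
We write $\int da$ for $\sum_j\int\nu(d\zeta)$. For $\|v\|\le\Gamma$, put $h_v(\zeta)=1+\langle v,\zeta\rangle/\Gamma$ and
$$\psi(v,\zeta)=\begin{cases}2(D+1)h_v(\zeta)-2\langle v,v-\zeta\rangle/\Gamma,&\|\zeta\|<1,\\ 2D\,h_v(\zeta)\,(\langle v,\zeta\rangle-1),&\|\zeta\|=1.\end{cases}$$
With $\sigma$ uniform on $\{\pm1\}^D$, define
$$\Phi(y,(j,\zeta))=\mathbb E_\sigma\,\psi\big(\sqrt{2\Gamma}\,\Sigma_j^{-1/2}(y+\delta\sigma-\mu_j),\ \zeta\big)\quad\text{if }y\in Y_j,$$
and $\Phi(y,(j,\zeta))=0$ otherwise. The *surrogate* of $f$ is $\tilde f(y)=\int\Phi(y,a)f(y_a)\,da$. We write $\langle q,f\rangle=\sum_yq(y)f(y)$.

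**Lemma 4.** *The following hold for $y$ in the support of $\rho$.*

*(a) $|\Phi(y,a)|\le\Lambda$ and $\int\Phi(y,a)\,da=1$.*

*(b) If $f:\mathbb R^D\to\mathbb R$ is convex, then*
$$\tilde f(y)\le\mathbb E_\sigma f(y+\delta\sigma),\qquad \langle\rho,\tilde f\rangle\ge\sum_j\rho(Y_j)\,\mathbb E_\nu f(y_{j,\zeta}).$$

*(c) For any linear map $\mathcal L$ between matrix spaces with the Frobenius norm, $b_j=\max_{y\in Y_j}\|\mathcal Ly\|_F$ satisfies*
$$\|\mathcal Ly_{j,\zeta}\|_F\le2b_j+\delta\|\mathcal L\|,\qquad b_j^2\le D\Gamma^2\,\mathbb E_\nu\|\mathcal Ly_{j,\zeta}\|_F^2 .$$

In particular $\|y_a\|_F\le3R$, as the walk requires. Labels are drawn from the density
$$p(j,\zeta)=\bar p(j)+\sum_y\big(q(y)-\rho(y)\big)\Phi(y,(j,\zeta)), \tag{3}$$
where
$$\bar p(j)=\Big(1-\frac1{\sqrt T}\Big)\rho(Y_j)+\frac1{J\sqrt T}.$$
This density is affine in $q$, which is the source of its stability. It stays positive because we take a new snapshot before $q$ drifts far from $\rho$ (Lemma 8).

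### 4.2 Algorithm and guarantees

Let $\beta=10\kappa d\sqrt{\log T}$ and $\eta=1/(128\Lambda^2\bar c\bar J\sqrt T)$. To *stop* means to play $u_t=K_0x_t$ from then on.

Each label receives a *tag* $\epsilon(a)$, meant to bound its violation of the fixed-point equation. A label held by the walk keeps its response and tag when the snapshot changes. We write $\epsilon_t$ for the larger of the two tags held at step $t$.

> **Algorithm 2: Walk-Exp**
>
> 1. For $t\le T_0=\lceil\sqrt T\rceil$, play $u_t=K_0x_t+w'_t$ with independent $w'_t\sim\mathcal N(0,I)$. Stop unless these $z_t$ and $x_{T_0+1}$ have norm at most $r/2$ and $I+\sum_{t\le T_0}z_tz_t^\top\succeq\frac{\sqrt T}{16\kappa^2}I$.
> 2. Set $\mathcal D=\{1,\dots,T_0\}$ and $q=\mathrm{Unif}(\mathcal Y)$, and call Refresh. Draw $a^0,a^1\sim p$ and set $i=0$. Set $\omega=(x_{T_0+1}-\Psi_0^x,0,\dots,0)$, where $\Psi_0$ is the first column of $y_{a^0}$. Set $\xi_0=1$.
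> 3. For $k=1,\dots,\bar k=\lfloor(T-T_0)/L\rfloor$:
>    - Draw a fair bit $\xi_k$, and draw $\tau_k$ uniformly from the set $\mathcal T_k$ of steps of epoch $k$.
>    - Run one epoch of the walk with $p$ from (3). Stop at once if some $\|\hat w_t\|>r$. Stop at the end of the epoch if one of the two labels was never redrawn during it.
>    - If $(\xi_{k-1},\xi_k)=(0,1)$ and $i=0$ at step $\tau_k$, the epoch *yields a sample*. In that case call Update.
> 4. Stop.
>
> **Update.** Let $a=(j,\zeta)$ be the label $a^0$ held at step $\tau_k$, and put
> $$g(y,a)=\frac{\Phi(y,a)}{p(a)},\qquad\mathcal E=2r\bar r\sum_{t\in\mathcal T_{k-1}\cup\mathcal T_k}\epsilon_t,$$
> $$\hat f_k(y)=g(y,a)\,c_{\tau_k}(z_{\tau_k})-2\bar c\,|g(y,a)|\,\mathcal E .$$
> Replace $q(y)$ by the distribution proportional to $q(y)e^{-\eta\hat f_k(y)}$. Add $\tau_k$ to $\mathcal D$ and add $1/\bar p(j)$ to $N$. If $N\ge\sqrt T$, call Refresh.
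>
> **Refresh.** Compute $V=I+\sum_{t\in\mathcal D}z_tz_t^\top$ and $\hat\Theta=\big(\sum_{t\in\mathcal D}x_{t+1}z_t^\top\big)V^{-1}$. Let
> $$\mathcal Y'=\{y\in\operatorname{supp}q:\ \|Sy-\hat\Theta y\|_F\le\beta\|V^{-1/2}y\|_F\},\tag{4}$$
> and stop if this set is empty. Set $\rho=(1-\frac1T)\,q(\cdot\mid\mathcal Y')+\frac1T\mathrm{Unif}(\mathcal Y')$, then $q=\rho$ and $N=0$. Build the pieces and labels from $\rho$, with tags $\epsilon(j,\zeta)=4\beta\max_{y\in Y_j}\|V^{-1/2}y\|_F$.

If epoch $k$ yields a sample, then epoch $k-1$ did not. Both epochs therefore used the same $p$, and the sampled label was drawn from it. The second term of $\hat f_k$ is an optimistic correction for the gap between the real and ideal walks.

**Theorem 5.** *Under Assumptions 1–3, Walk-Exp ensures*
$$\mathrm{Reg}_T\le\mathrm{poly}(d,\kappa,1/\gamma,\log T)\,\sqrt T .$$

**Optimality.** Take $d_x=d_u=1$, $A=B=0$ and $c_t(x,u)=\pm u$ with independent fair signs. The learner's expected cost is zero. The better of the policies $u\equiv1$ and $u\equiv-1$ has expected cost at most $-\sqrt{T/2}$, by Khintchine's inequality. So some sign sequence forces regret $\Omega(\sqrt T)$.

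**Comparison to MDP-Exp2.** Both algorithms use epochs of polylogarithmic length with a burn-in before each measurement, and both analyses compare the real process with an idealized one. Wei et al. (2021) assume that every policy mixes and excites all features, and their reward is fixed. Here Lemma 2 supplies the mixing, Lemmas 3 and 4 replace linearity and excitation, and the costs are adversarial.

## 5 Conclusions and Open Problems

Under Gaussian noise, bandit control of an unknown linear system with adversarial convex costs has minimax regret $\tilde\Theta(\sqrt T)$. Walk-Exp stores $T^{O(d^2)}$ weights, so a polynomial-time algorithm with the same rate remains to be found. We have not optimized the polynomial factor, which is large. The Metropolis step uses the noise density, and we do not know the optimal rate when that density is unknown.

## Appendix A: Auxiliary Lemmas

A convex function with absolute value at most $1+4\varrho^2$ on the ball of radius $2\varrho$ is $2(1+4\varrho^2)/\varrho$-Lipschitz on the ball of radius $\varrho$. Therefore
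$$|c_t(z)-c_t(z')|\le10(1+\|z\|+\|z'\|)\,\|z-z'\|. \tag{5}$$
Since $\mathbb E_\varphi\bar\omega\bar\omega^\top=I$, on the set $\{\|y\|_F\le3R\}$ the function $f_t$ is $\tilde O(1)$-Lipschitz and satisfies $|f_t|\le\bar c$.

By Gaussian concentration, a centered Gaussian vector $z$ with $\mathbb E\|z\|^2\le R^2$ satisfies
$$\Pr(\|z\|>r/2)\le T^{-10}. \tag{6}$$

**Lemma 6** (Abbasi-Yadkori et al., 2011, Theorem 1). *Let $\phi_t\in\mathbb R^d$ be predictable, and let $\varepsilon_t$ be adapted and conditionally 1-subgaussian. Put $V_t=I+\sum_{t'\le t}\phi_{t'}\phi_{t'}^\top$. With probability at least $1-\delta'$, for all $t$,*
$$\Big\|V_t^{-1/2}\sum_{t'\le t}\phi_{t'}\varepsilon_{t'}\Big\|^2\le2\log\big(\det(V_t)^{1/2}/\delta'\big).$$

**Lemma 7.** *The algorithm stops in line 1 with probability at most $T^{-9}$. With probability at least $1-T^{-10}$, every call of Refresh satisfies*
$$\|(\hat\Theta-\Theta)V^{1/2}\|\le\beta/2. \tag{7}$$

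*Proof.* During the warm-up, $z_t$ is a centered Gaussian vector with $(\mathbb E\|z_t\|^2)^{1/2}\le5\kappa^3\sqrt d/\gamma\le R$, and the same holds for $x_{T_0+1}$. So (6) handles the norm checks.

For $2\le t\le T_0$, given $z_1,\dots,z_{t-1}$, the vector $z_t$ is Gaussian with covariance $MM^\top$, where $M=\begin{pmatrix}I&0\\K_0&I\end{pmatrix}$ and $\|M^{-1}\|\le2\kappa$. For a unit vector $v$, the conditional mean of $\exp(-2\kappa^2\langle v,z_t\rangle^2)$ is thus at most $2^{-1/2}$. Markov's inequality gives
$$\Pr\Big(\sum_{t=2}^{T_0}\langle v,z_t\rangle^2\le\frac{T_0-1}{8\kappa^2}\Big)\le\big(e^{1/4}/\sqrt2\big)^{T_0-1}\le0.91^{T_0-1}.$$
Take a union bound over a $T^{-2}$-net of the sphere, of size at most $(3T^2)^d$. When the norm checks pass, moving to a net point changes the sum by at most $1$. This proves the first claim.

Whether step $t$ is selected for $\mathcal D$ is decided before $w_t$ is drawn, except that the algorithm may stop later in the epoch, in which case no further refresh occurs. We have
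$$(\hat\Theta-\Theta)V^{1/2}=\Big(\sum_{t\in\mathcal D}w_tz_t^\top-\Theta\Big)V^{-1/2},$$
and $\|V\|\le T^2$ by line 1 and (2). Apply Lemma 6 to each row with $\delta'=T^{-11}$. The norm in (7) is then at most $\sqrt{2d(d+11)\log T}+\kappa\le\beta/2$. ∎

## Appendix B: Omitted Analysis in Section 3

*Proof of Lemma 1.* For $\pi=(K,b)$, put
$$F=A+BK,\qquad \bar x=\sum_{i\ge0}F^iBb,\qquad \bar z=(\bar x,K\bar x+b),$$
and let $y^\pi=y(\bar z,K,F)$. Then $\|\bar z\|\le3\kappa^4/\gamma$ and $\sum_{i\ge1}\|\Psi_i\|_F\le2\kappa^2\sqrt d/\gamma$, so $\|y^\pi\|_F\le R/2$. Since $\Theta\bar z=\bar x$ and $\Theta\Psi_i=F^i$, we get $\Theta y^\pi-Sy^\pi=[0\cdots0\ F^H]$, whose norm is $\lesssim T^{-4}$.

The trajectory of $\pi$ is
$$x_t^\pi=\bar x-F^{t-1}\bar x+\sum_{i=1}^{t-1}F^{i-1}w_{t-i}.$$
For $t>H$, the vector $z^\pi_t$ is therefore within $\tilde O(T^{-4})$ of $y^\pi\bar\omega$ in root mean square, where $\omega=(w_{t-1},\dots,w_{t-H})$. By (5), $|f_t(y^\pi)-\mathbb Ec_t(z_t^\pi)|\lesssim T^{-4}$. The first $H$ steps contribute $\tilde O(1)$.

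Round $(\bar z,K,F)$ to the grid, obtaining $(\bar z',K',F')$ and a response $y^*$. Expanding the product and using $\|F^j\|\le\kappa$ gives
$$\|F'^i-F^i\|\le\kappa\big((1+\kappa\|F'-F\|)^i-1\big)\lesssim T^{-3}\qquad(i\le H).$$
Hence $\|y^*-y^\pi\|_F\lesssim T^{-3}$. So $y^*\in\mathcal Y$, and both claims follow. ∎

*Proof of Lemma 2.* The vector $\Delta\bar\omega$ does not depend on $\omega_1$. The maps $\omega\mapsto\omega^{\pm1}$ are therefore mutually inverse and preserve volume, and for $\omega\sim\varphi$ both directions have mean acceptance probability $\theta$. Two unit-covariance Gaussians are at total variation distance at most half the distance between their means. Hence
$$\theta\ge1-\tfrac12\mathbb E_\varphi\|\Delta\bar\omega\|\ge1-\tfrac12\|\Delta\|_F\ge\tfrac12 .$$

*Invariance.* An ideal control step preserves $\mathcal M_p$, and so does a redraw. For a move, fix the labels. The probability flow from $(i,\omega)$ to $(i+1,\omega^{+1})$ has density
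$$\frac{\min\{\varphi(\omega),\varphi(\omega^{+1})\}}{4\theta(n+1)},$$
and the reverse flow has the same density. Thus moves preserve $\mathcal M_p$ too.

*The index.* Draw in advance one label from $p$ for each leg, to be used if that leg redraws. At a move, the buffer consists of $H$ fresh Gaussian vectors. So, given all these labels and the earlier legs, the index steps in each permitted direction with probability exactly $1/4$. It is a lazy simple random walk, independent of the labels drawn in advance.

This walk needs $4(i+1)$ legs on average to go from $i$ to $i+1$, and so at most $2n(n+1)$ to reach a given end from any start. By Markov's inequality applied to successive stretches of $4n(n+1)$ legs, it misses a given end for $m$ legs with probability at most $T^{-10}$. This proves (a).

Couple copies of the index from all starting points by using the same increments, truncated at the ends. This preserves their order, so they all agree once the copy from $n$ reaches $0$. After $m$ legs the index is therefore within $T^{-10}$ of uniform.

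If both ends were visited, then $a^0,a^1$ are the labels of two distinct legs, selected by the index path alone. Hence $(a^0,a^1,i)$ is within $3T^{-10}$ of $p\otimes p\otimes\mathrm{Unif}$. The next $H$ control steps refill the buffer independently, and invariance gives (b).

Under $\mathcal M_p$ the buffer is independent of $y_s$. So $\mathbb Ec_t(y_s\bar\omega)=\mathbb Ef_t(y_s)$, and (c) follows from the convexity of $f_t$. ∎

## Appendix C: Omitted Analysis in Section 4

*Proof of Lemma 3.* Let $\rho'$ be $\rho$ conditioned on the points not yet assigned, and let $Y$ initially be the set of those points. With $\mu_Y$ the mean of $\rho'(\cdot\mid Y)$, define
$$M(Y)=\delta^2I+\sum_{y\in Y}\rho'(y)(y-\mu_Y)(y-\mu_Y)^\top .$$
While some $y\in Y$ has $\|M(Y)^{-1/2}(y-\mu_Y)\|^2>\Gamma/8$, remove it from $Y$. Recentering at the new mean only decreases the sum, so
$$M(Y\setminus\{y\})\preceq M(Y)-\rho'(y)(y-\mu_Y)(y-\mu_Y)^\top .$$
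Thus $\log\det M$ falls by at least $\rho'(y)\Gamma/8$. Its total fall is at most $D\log(1+R^2/\delta^2)=\Gamma/16$, so the removed $\rho'$-mass is at most $1/2$.

Declare the final $Y$ a piece. Its matrix $\Sigma$ dominates $M(Y)$, which gives the required bound. Each piece at least halves the unassigned mass, so there are at most $\bar J$ pieces. ∎

*Proof of Lemma 4.* Fix $j$ and $y\in Y_j$, and let $v=\sqrt{2\Gamma}\,\Sigma_j^{-1/2}(y+\delta\sigma-\mu_j)$. Then
$$\|v\|\le\sqrt{2\Gamma}\,\big(\sqrt{\Gamma/8}+\sqrt D\big)\le\Gamma .$$
So $0\le h_v\le2$ on the unit ball, and $|\psi|\le\Lambda$.

Put $f^\circ(\zeta)=f(\mu_j+(2\Gamma)^{-1/2}\Sigma_j^{1/2}\zeta)$, so that $f^\circ(v)=f(y+\delta\sigma)$. The claims survive locally uniform limits, so by mollification we may assume that $f$ is smooth.

Write $\mathbb E_{\mathbb B}$ and $\mathbb E_{\mathbb S}$ for averages over the ball and the sphere. The divergence theorem reads $\mathbb E_{\mathbb B}\operatorname{div}X=D\,\mathbb E_{\mathbb S}\langle X,\zeta\rangle$. With $X=f^\circ h_v\cdot(v-\zeta)$ it gives
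$$\mathbb E_\nu[\psi(v,\zeta)f^\circ(\zeta)]=\mathbb E_{\mathbb B}\Big[h_v(\zeta)\big(f^\circ(\zeta)+\langle\nabla f^\circ(\zeta),v-\zeta\rangle\big)\Big]. \tag{8}$$
Since $\mathbb E_{\mathbb B}h_v=1$, taking $f\equiv1$ completes (a). For convex $f$, the tangent in (8) is at most $f^\circ(v)$, and $h_v\ge0$. This gives the first inequality of (b).

Now let $y\sim\rho(\cdot\mid Y_j)$. Then $\mathbb Ev=0$ and $\mathbb Evv^\top=2\Gamma I$, so the average of (8) over $v$ is
$$\mathbb E_{\mathbb B}f^\circ+U,\qquad U=\mathbb E_{\mathbb B}\langle\nabla f^\circ(\zeta),\zeta\rangle .$$
Monotonicity of the gradient gives $U\ge\mathbb E_{\mathbb B}\langle\nabla f^\circ(0),\zeta\rangle=0$. The divergence theorem gives $U=D(\mathbb E_{\mathbb S}f^\circ-\mathbb E_{\mathbb B}f^\circ)$. Hence
$$\mathbb E_\nu f^\circ=\mathbb E_{\mathbb B}f^\circ+U/(2D)\le\mathbb E_{\mathbb B}f^\circ+U .$$
Summing over $j$ with weights $\rho(Y_j)$ finishes (b).

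For (c), we have $\|\mathcal L\mu_j\|_F\le b_j$ and $\|\mathcal L\Sigma_j^{1/2}\|^2\le b_j^2+\delta^2\|\mathcal L\|^2$, which give the first bound. Lemma 3 yields
$$b_j^2\le2\|\mathcal L\mu_j\|_F^2+\tfrac\Gamma4\|\mathcal L\Sigma_j^{1/2}\|^2 .$$
Since $\mathbb E_\nu\zeta=0$ and $\mathbb E_\nu\zeta\zeta^\top\succeq I/(2D)$, we also have
$$\mathbb E_\nu\|\mathcal Ly_{j,\zeta}\|_F^2\ge\|\mathcal L\mu_j\|_F^2+\tfrac1{4D\Gamma}\|\mathcal L\Sigma_j^{1/2}\|^2 .$$
Comparing the two displays gives the second bound. ∎

### C.1 Proof of Theorem 5

Fix $\pi\in\Pi$ and its $y^*$ from Lemma 1. Once line 1 is passed, every tag is at most $16\kappa\beta RT^{-1/4}$. Consequently $\bar r\epsilon_t\le1$ and $\mathcal E\le1/2$ always hold.

**Lemma 8.** *Until the algorithm stops, the following hold.*

*(a) $|q/\rho-1|\le1/(4\Lambda)$, and $p$ is a probability density with $\frac12\bar p(j)\le p(j,\zeta)\le\frac32\bar p(j)$.*

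*(b) $\sum_yq(y)|g(y,a)|\le5\Lambda$ for every label $a$. At a sample from piece $j$, we have $\eta|\hat f_k|\le1/16$ and $\langle q,\hat f_k^2\rangle\lesssim1/\bar p(j)$.*

*(c) An update without a refresh moves $p$ by $\tilde O(\eta)$ in total variation.*

*(d) For every $t$ and every $y$ in the support of $q$,*
$$\mathbb E_{a\sim p}f_t(y_a)-f_t(y)\le\langle q,\tilde f_t\rangle-\tilde f_t(y)+\tilde O(T^{-1/2}).$$

*Proof.* We prove (a) by induction from the last refresh. If the bound on $q/\rho$ holds, then
$$|p(j,\zeta)-\bar p(j)|\le\rho(Y_j)/4\le\bar p(j)/2,$$
and $p$ integrates to one by Lemma 4(a). It follows that
$$|g(y,a)|\le\frac{2\Lambda\mathbf 1\{y\in Y_j\}}{\bar p(j)},\qquad|\hat f_k(y)|\le2\bar c\,|g(y,a)|. \tag{9}$$
The counter $N$ never exceeds $\sqrt T+\bar J\sqrt T\le2\bar J\sqrt T$. So the sum of $\eta|\hat f_k(y)|$ since the last refresh is at most $8\eta\Lambda\bar c\bar J\sqrt T=1/(16\Lambda)$. Hence $|\log(q/\rho)|\le1/(8\Lambda)$ after the update, which closes the induction.

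Part (b) follows from this bound, (9), and $q(Y_j)\le\frac54\rho(Y_j)\le\frac52\bar p(j)$.

For (c), the normalizer of the update is at least $1/2$. So the new $q'$ and $p'$ satisfy
$$\|p'-p\|_1\le\Lambda\|q'-q\|_1\le4\Lambda\langle q,|e^{-\eta\hat f_k}-1|\rangle\le8\Lambda\eta\langle q,|\hat f_k|\rangle\lesssim\eta .$$

For (d), equation (3) and Lemma 4(b) give
$$\mathbb E_pf_t(y_a)=\sum_j\bar p(j)\,\mathbb E_\nu f_t(y_{j,\zeta})+\langle q-\rho,\tilde f_t\rangle\le\langle q,\tilde f_t\rangle+2\bar c/\sqrt T .$$
Also $\tilde f_t(y)\le f_t(y)+\tilde O(\delta)$, by Lemma 4(b) and the Lipschitz bound on $f_t$. ∎

Call the run *alive* until the algorithm stops or performs a refresh at which (7) fails.

**Lemma 9.** *If (7) has held at every refresh so far, then $y^*\in\mathcal Y'$, and every label created so far satisfies $\|\Theta y_a-Sy_a\|_F\le\epsilon(a)$.*

*Proof.* Every response has $\|y\|_F\ge1$, and $\|V\|\le T^2$. So $\|V^{-1/2}y\|_F\ge1/T$. By Lemma 1 and (7),
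$$\|Sy^*-\hat\Theta y^*\|_F\le(1+\beta/2)\|V^{-1/2}y^*\|_F,$$
so $y^*$ passes (4). Any $y$ that passes (4) has $\|\Theta y-Sy\|_F\le\frac32\beta\|V^{-1/2}y\|_F$. Apply Lemma 4(c) to $\mathcal Ly=\Theta y-Sy$, whose norm is at most $\kappa+1$. This gives
$$\|\Theta y_a-Sy_a\|_F\le\tfrac34\epsilon(a)+(\kappa+1)\delta\le\epsilon(a).\qquad∎$$

Let $\mathcal F_k$ be the history at the start of epoch $k$, before $\xi_k$ and $\tau_k$ are drawn. Let $p_k,q_k,V_k$ be the values at that moment, and let $\mathbb I_k$ indicate that the run is then alive. We define $\mathbb I_{\bar k+1}$ just before line 4, and we do not count the stop in line 4 as a death.

For $k\ge2$, condition on $\mathcal F_{k-1}$ with $\mathbb I_{k-1}=1$. Consider two epochs of the walk from the current state, with $p=p_{k-1}$ held fixed and the stopping rules ignored. We use the following notation.

- $P$ is their law on the real system, and $Q$ is their law for the ideal walk.
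- $G$ is the event that all $\|\hat w_t\|\le r$ and that both labels are redrawn in each of the two epochs.
- $\mathcal E$ is defined over these two epochs as in Update.

**Lemma 10.** *(a) For any $X$ that is bounded on $G$,*
$$\big|\mathbb E_P[\mathbf 1_GX]-\mathbb E_Q[\mathbf 1_GX]\big|\le2\,\mathbb E_P[\mathbf 1_G|X|\mathcal E].$$
*If $X\ge0$, the two expectations on the left are within a factor $2$ of each other.*

*(b) $P(G^c)+Q(G^c)\lesssim T^{-10}$.*

*(c) If $|h(s)|\le C_h\|\bar\omega\|^2$, then for $t\in\mathcal T_k$,*
$$\big|\mathbb E_Q[\mathbf 1_Gh(s_t)]-\mathbb E_{\mathcal M_p}h\big|\le C_hT^{-4}.$$

*Proof.* The walk is a function of the $\hat w_t$ and of its internal randomness, and the latter has the same law under $P$ and $Q$. By (1), the conditional law of $\hat w_t$ under $P$ is $\mathcal N(e_t,I)$ with $e_t=(\Theta y_s-Sy_s)\bar\omega$.

Let $G'\supseteq G$ be the event that all $\|\hat w_t\|\le r$. On $G'$, Lemma 9, convexity of the norm and (2) give $\|e_t\|\le\bar r\epsilon_t\le1$. Hence, on $G'$,
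$$\Big|\log\frac{dP}{dQ}\Big|=\Big|\sum_t\big(\langle e_t,\hat w_t\rangle-\tfrac12\|e_t\|^2\big)\Big|\le\mathcal E\le\tfrac12 .$$
So $dQ/dP\in[1/2,2]$ and $|dQ/dP-1|\le2\mathcal E$ there, which proves (a).

Under $P$, the first violation of $G'$ requires $\|w_t\|>r-1$. By (6), $G'$ fails with probability at most $2LT^{-10}$ under either law. Lemma 2(a) gives $P(G'\setminus G)\le2Q(G'\setminus G)\le8T^{-10}$. This proves (b).

For (c), on $G$ we may replace $h$ by $h\mathbf 1\{\|\bar\omega\|\le\bar r\}$, which is bounded by $C_h\bar r^2$. Dropping $\mathbf 1_G$ and passing to $\mathcal M_p$ then costs $\tilde O(C_hT^{-10})$, by (b) and Lemma 2(b). Removing the truncation under $\mathcal M_p$ costs $\tilde O(C_hT^{-5})$, by Cauchy–Schwarz and (6). ∎

Each real epoch that begins alive is distributed, until it stops, as the first epoch of such a pair. Lemmas 7, 9 and 10(b) therefore give
$$\Pr(\mathbb I_{\bar k+1}=0)\lesssim T^{-9}. \tag{10}$$

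Let $\chi_k$ indicate that $\mathbb I_k=1$ and epoch $k$ yields a sample. When $\xi_{k-1}=0$, no update separates epochs $k-1$ and $k$, and the walk in these epochs does not depend on $\xi_k$ or $\tau_k$. So, for any functions $X_t$ of the two epochs that are bounded on $G$,
$$\mathbb E[\chi_kX_{\tau_k}\mid\mathcal F_{k-1}]=\frac{\mathbb I_{k-1}}{4L}\sum_{t\in\mathcal T_k}\mathbb E_P\big[\mathbf 1_G\mathbf 1\{i_t=0\}X_t\big]. \tag{11}$$

Put $\lambda=1/(4(n+1))$. Suppose $0\le h(a,\omega)\le C_h\|\bar\omega\|^2$. Let $h_k$ be its value at the sampled label and buffer, and let $\bar h$ be its mean under $p_{k-1}\otimes\varphi$. Then (11) and Lemma 10 give
$$\tfrac12\mathbb I_{k-1}(\lambda\bar h-C_hT^{-4})\le\mathbb E[\chi_kh_k\mid\mathcal F_{k-1}]\le2\,\mathbb I_{k-1}(\lambda\bar h+C_hT^{-4}). \tag{12}$$

**Lemma 11.** *Let $j_k$ be the piece sampled in epoch $k$, and let $U_k=\mathbb I_{k-1}\mathbb E_P[\mathcal E]$. With sums over $2\le k\le\bar k$,*
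$$\mathbb E\sum_k\frac{\chi_k}{\bar p(j_k)}\lesssim T,\qquad\mathbb E\sum_k\mathbb I_k\,\mathrm{TV}(p_k,p_{k-1})\lesssim\sqrt T,\qquad\mathbb E\sum_kU_k\lesssim\sqrt T .$$

*Proof.* For the first bound, apply (12) to $h=1/\bar p(j)$. Here $\bar h\le\frac32\bar J$ and $C_h=\bar J\sqrt T$.

The refresh rule now implies that the expected number of refreshes is $\tilde O(\sqrt T)$. Each contributes at most $1$ to the second sum. Every other update contributes $\tilde O(\eta)$ by Lemma 8(c). This proves the second bound.

For the third, let $\bar\epsilon_k=\mathbb E_{a\sim p_k}\epsilon(a)$. Jensen's inequality and Lemmas 4(c) and 8(a) give
$$\bar\epsilon_k^2\lesssim\mathbb E_{a\sim p_k}\|V_k^{-1/2}y_a\|_F^2=\mathbb E_{p_k\otimes\varphi}\|V_k^{-1/2}y_a\bar\omega\|^2 .$$
At a sample we have $V_k=V_{k-1}$ and $z_{\tau_k}=y_a\bar\omega$. So (12), with $C_h=9R^2$, yields
$$\mathbb E\sum_k\mathbb I_{k-1}\bar\epsilon_{k-1}^2\lesssim1+\mathbb E\sum_k\chi_k\|V_k^{-1/2}z_{\tau_k}\|^2 .$$

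Let $V'_k$ be the regularized Gram matrix of all data up to and including this sample. At most $\sqrt T+1$ samples occur between refreshes, each satisfies (2), and $V_k\succeq\frac{\sqrt T}{16\kappa^2}I$. Hence $V_k'\preceq\tilde O(1)V_k$. Moreover, $z_{\tau_k}^\top(V_k')^{-1}z_{\tau_k}$ is at most the increase in log-determinant caused by the sample, and these increases total at most $2d\log T$. The last display is therefore $\tilde O(1)$, and Cauchy–Schwarz gives
$$\mathbb E\sum_k\mathbb I_{k-1}\bar\epsilon_{k-1}\lesssim\sqrt T .$$

Finally, $\mathcal E$ is at most $\tilde O(1)$ times the sum of the tags of the two initial labels and of at most $2L$ fresh draws from $p_{k-1}$. If $k\ge3$ and $\mathbb I_{k-1}=1$, both initial labels are among the at most $L$ draws of epoch $k-2$. Thus
$$\mathbb EU_k\lesssim\mathbb E[\mathbb I_{k-1}\bar\epsilon_{k-1}+\mathbb I_{k-2}\bar\epsilon_{k-2}].$$
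Since $U_2\le1/2$, summing over $k$ completes the proof. ∎

*Proof of Theorem 5.* Define the regret of the sampling distribution in epoch $k$ by
$$\mathcal R_k=\mathbb I_{k-1}\sum_{t\in\mathcal T_k}\big(\mathbb E_{a\sim p_{k-1}}f_t(y_a)-f_t(y^*)\big).$$

**Step 1: exponential weights.** Since $\eta|\hat f_k|\le1$, an update changes $\log q(y^*)$ by at least
$$\eta\big(\langle q_k,\hat f_k\rangle-\hat f_k(y^*)\big)-\eta^2\langle q_k,\hat f_k^2\rangle .$$
While the run is alive, a refresh keeps $y^*$ by Lemma 9 and lowers $\log q(y^*)$ by at most $2/T$. Telescoping, and then using Lemmas 8(b) and 11, we obtain
$$\mathbb E\sum_k\chi_k\big(\langle q_k,\hat f_k\rangle-\hat f_k(y^*)\big)\le\frac{\log|\mathcal Y|+2}\eta+\tilde O(\eta T)\lesssim\sqrt T. \tag{13}$$

**Step 2: bias.** Fix $y$ and $t\in\mathcal T_k$, and put $X=\mathbf 1\{i_t=0\}\,g(y,a_t^0)\,c_t(z_t)$. Lemma 10(c), with $C_h\lesssim\sqrt T$, gives
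$$\Big|\mathbb E_Q[\mathbf 1_GX]-\frac{\tilde f_t(y)}{n+1}\Big|\le T^{-3}.$$
By Lemma 10(a), replacing $Q$ with $P$ changes this expectation by at most
$$\mathbb E_P\big[\mathbf 1_G\mathbf 1\{i_t=0\}\,2\bar c\,|g(y,a^0_t)|\,\mathcal E\big].$$
This is the mean of the correction subtracted in $\hat f_k(y)$. Up to $T^{-3}$, the corrected estimate is therefore never biased upward, and it is biased downward by at most twice that amount.

Use the first fact at $y^*$, and average the second over $q_{k-1}$, which equals $q_k$ when $\chi_k=1$. With (11) and Lemma 8(b), we get
$$\mathbb E\big[\chi_k\big(\langle q_k,\hat f_k\rangle-\hat f_k(y^*)\big)\mid\mathcal F_{k-1}\big]\ge\frac{\lambda\,\mathbb I_{k-1}}L\sum_{t\in\mathcal T_k}\big(\langle q_{k-1},\tilde f_t\rangle-\tilde f_t(y^*)\big)-\tilde O(U_k+T^{-3}).$$
Combining this with (13), Lemma 8(d), Lemma 11 and $L/\lambda\lesssim1$ gives
$$\mathbb E\sum_k\mathcal R_k\le\tilde O(\sqrt T). \tag{14}$$

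**Step 3: the cost actually paid.** Let $Z_k=\sum_{t\in\mathcal T_k}(c_t(z_t)-f_t(y^*))$. By (2), $|Z_k|\le2L\bar c$ on $G$. Lemmas 10(a), 10(c) and 2(c) give
$$\mathbb I_{k-1}\mathbb E_P[\mathbf 1_GZ_k]\le\mathcal R_k+\tilde O(U_k+T^{-4}).$$

Couple the real epochs $k-1$ and $k$ with a copy that has law $P$. Give them the same noise and the same randomness for moves, and couple each label draw in epoch $k$ maximally. There are at most $L$ such draws, and each differs with conditional probability $\mathrm{TV}(p_k,p_{k-1})$. The real $\mathbb I_{k+1}Z_k$ equals the copy's $\mathbb I_{k-1}\mathbf 1_GZ_k$ unless a draw differs or $\mathbb I_{k-1}>\mathbb I_{k+1}$. Hence
$$\mathbb E[\mathbb I_{k+1}Z_k]\le\mathbb E\mathcal R_k+\tilde O\Big(\mathbb E\big[U_k+\mathbb I_k\mathrm{TV}(p_k,p_{k-1})+\mathbb I_{k-1}-\mathbb I_{k+1}\big]+T^{-4}\Big).$$
By (10), (14) and Lemma 11, the sum of these terms over $2\le k\le\bar k$ is at most $\tilde O(\sqrt T)$.

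**Step 4: the remaining steps.** At every step the algorithm either satisfies (2) or uses the stabilizing gain $K_0$. This is so whether or not (7) holds. Therefore, on every sample path,
$$\max_t\|z_t\|\lesssim1+\max_t\|w_t\|+\max_t\|w'_t\|,$$
and so $\mathbb E\max_t(c_t(z_t)-f_t(y^*))^2\lesssim1$.

At most $T_0+2L$ steps lie outside epochs $2,\dots,\bar k$, and they contribute $\tilde O(\sqrt T)$. By Cauchy–Schwarz and (10), the epochs with $\mathbb I_{k+1}=0$ contribute $\tilde O(T\cdot T^{-9/2})$.

We conclude that $\mathbb E\sum_{t=1}^T(c_t(z_t)-f_t(y^*))\le\tilde O(\sqrt T)$, uniformly in $\pi\in\Pi$. Lemma 1 replaces $\sum_tf_t(y^*)$ by $\mathbb E\sum_tc_t(z_t^\pi)$ at a cost of $\tilde O(1)$, which proves the theorem. ∎
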